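# Asymptotic Sufficiency of Unordered Observations in a Nonparametric Small Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $d$-dimensional diffusion with unknown Lipschitz drift and known noise intensity $\epsilon$ is sampled at $n$ equidistant times in $[0,1]$, where $n\epsilon\to\infty$. We ask whether the sample remains asymptotically sufficient when the time labels of all but the first and last values are erased. We show that it does, in every dimension and globally over the nonparametric class, if the drift at the starting point is large compared with $\epsilon$. For $d=1$ and $d\ge4$ this proviso is not needed. For $d=2,3$ we determine exactly which parameter sets have the property. The same results hold for the Euler autoregression. For $d=2,3$ and the full Lipschitz class, grouping the times into $N\le\min(n,n^2\epsilon^2)$ blocks with labelled end values leaves an insufficiency of exact order $N^{-1/2}$. The main step shows that all plausible orderings of a fast moving path have nearly the same likelihood.

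*Mathematics Subject Classification.* Primary 62B15; Secondary 62B05, 62M05, 60J60.

*Key words and phrases.* Asymptotic sufficiency, deficiency distance, small diffusion, autoregression, unordered data, line integral.

## 1 Introduction

Suppose that a process with values in $\mathbb R^d$ is governed by
$$dy(t)=f(y(t))\,dt+\epsilon\,dW(t),\quad t\in[0,1],\quad y(0)=0, \tag{1}$$
where $\epsilon\in(0,1]$ is known and $f$ ranges over a subset $\Sigma$ of
$$\Sigma_M=\{f:\mathbb R^d\to\mathbb R^d:\ |f(x)-f(u)|\le M|x-u|,\ |f(0)|\le M\}.$$
Milstein and Nussbaum (1996) proved, for $d=1$ and $n\epsilon\to\infty$, that the values $y(i/n)$ are asymptotically sufficient. They also showed that (1) is asymptotically equivalent to the Euler scheme
$$y_{i+1}=y_i+n^{-1}f(y_i)+\epsilon n^{-1/2}\xi_i,\quad y_0=0, \tag{2}$$
with independent standard normal $\xi_i$. Their total variation bound is $O(n^{-1/2}+(n\epsilon)^{-1})$.

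In this paper we ask whether the *order* of the sampled values is needed. Let the statistician be given only
$$T_n=\Big(n^{-1}\sum_{i=0}^{n-1}\delta_{y(i/n)},\ y(1)\Big), \tag{3}$$
that is, a scatter plot with its first and last points marked. The usual drift estimators are built from differences of consecutive values and cannot be computed from $T_n$. Sorting is no remedy: already for $n=\epsilon^{-2}$ the noise in one step of (2) is as large as the drift.

Nevertheless, nothing is lost asymptotically when $|f(0)|/\epsilon\to\infty$ uniformly over $\Sigma$. This holds in any dimension, for drifts with arbitrary rotation, and even if the trajectory winds several times around a closed orbit. The class $\Sigma_M$ also contains drifts with $|f(0)|=O(\epsilon)$, for which (2) is a nearly nonstationary autoregression. There a loss is possible, but only for $d=2,3$, and we identify the parameter sets for which it occurs.

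The results of Milstein and Nussbaum were carried over to ergodic diffusions by Dalalyan and Reiß (2006), and to variable diffusion coefficients by Genon-Catalot and Larédo (2014) and Mariucci (2014). All these papers use the ordered sample. Larédo (1990) treated incomplete observations in a parametric model, and Genon-Catalot, Larédo and Nussbaum (2002) treated hitting times for a positive scalar drift. For a *continuous* record and a gradient drift, it is a classical consequence of Itô's formula that the occupation measure and the end point are sufficient.

Methods for learning dynamics from unordered data were proposed by Huang and Schneider (2009) and by Tran, Tran and Nguyen (2026). Pemantle, Peres, Pitman and Yor (2001) studied what an occupation measure reveals about a Brownian path. We know of no earlier work on asymptotic sufficiency of (3).

We use the following version of the insufficiency of Le Cam (1974). Let $(P_f,\ f\in\Sigma)$ be mutually equivalent laws on a Polish space, let $T$ be a statistic with Polish range, and let $\|\cdot\|$ be the total variation norm.

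**Definition.** *A Markov kernel $K$ is a reconstruction if $K(t,\cdot)$ is concentrated on $\{T=t\}$ for almost all $t$. Write $KP=\int K(T(x),\cdot)P(dx)$. The insufficiency of $T$ is*
$$\eta(T,\Sigma)=\inf_K\sup_{f\in\Sigma}\|P_f-KP_f\|,$$
*the infimum being over reconstructions. A sequence of statistics is asymptotically sufficient if its insufficiency tends to zero.*

Equivalently, the experiment is close in total variation to one in which $T$ is exactly sufficient; this is the notion used by Milstein and Nussbaum. It implies that the experiment generated by $T$ is asymptotically equivalent to the original one in Le Cam's sense. Constants $c,C$, and those in $O(\cdot)$, depend only on $d$ and $M$ unless stated otherwise.

## 2 Methodology and Main Result

Let $\nu$ be a finite measure dominated by the $P_f$. Let $K_\nu$ be its conditional distribution given $T$, completed to a reconstruction where it is undefined. This kernel is a contraction and fixes every finite measure $\psi(T)\nu$. Hence
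$$\|P_f-K_\nu P_f\|\le2\|P_f-\psi(T)\nu\|. \tag{4}$$
Our task is thus to find one $\nu$ relative to which all likelihoods are nearly functions of $T_n$. We also use the inequality
$$\|P-Q\|\le2\big(E_P\log(dP/dQ)\big)^{1/2}, \tag{5}$$
valid for a probability $P$ and a measure $Q$ of mass at most one.

The process $X=y/\epsilon$ satisfies $dX=b(X)dt+dW$ with $b(x)=f(\epsilon x)/\epsilon$. The field $b$ belongs to the set $\mathcal L$ of all $M$-Lipschitz fields, and its *speed* $A=|b(0)|$ is at most $M/\epsilon$. From now on we index laws by $b$, so that $P_0$ is Wiener measure, and we put
$$L_b=dP_b/dP_0,\qquad h=1/n,\qquad X_i=X(ih).$$
By (5) and Girsanov's formula, locally uniform convergence in $\mathcal L$ implies total variation convergence of $P_b$.

Both $\epsilon$ and $\Sigma$ may depend on $n$. The relevant condition on the parameter set is the following.

**(C)** *Whenever $f_n,g_n\in\Sigma$ and, along a subsequence, $f_n(\epsilon x)/\epsilon\to b(x)$ and $g_n(\epsilon x)/\epsilon\to b'(x)$ for all $x$, the field $b-b'$ is a gradient.*

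**Theorem 1.** *Let $\Sigma\subset\Sigma_M$ and $n\epsilon\to\infty$.*

(i) *If $\inf_{f\in\Sigma}|f(0)|/\epsilon\to\infty$, then $T_n$ is asymptotically sufficient in (1), for every $d$.*

(ii) *If $d=1$ or $d\ge4$, then $T_n$ is asymptotically sufficient without any further condition. For $d=1$ we have $\eta(T_n,\Sigma)=O(n^{-1/2}+(n\epsilon)^{-1})$.*

(iii) *If $d=2$ or $d=3$, then $T_n$ is asymptotically sufficient if and only if (C) holds. If (C) fails, the experiment generated by $T_n$ is not even asymptotically equivalent to (1).*

REMARK 1. For $d=1$, the sufficiency theorem of Milstein and Nussbaum thus holds for the order statistics and the last value, with the same assumptions and the same bound. We obtain no rate in theorem 1 for $d\ge2$.

REMARK 2. The three assertions also hold for the autoregression (2). Indeed, interpolate (2) by Brownian bridges, as Milstein and Nussbaum do. The grid values are exactly sufficient for the resulting process, whose law is within $O(n^{-1/2}+(n\epsilon)^{-1})$ of that of (1). The latter bound holds for every $d$, by the first estimate in the proof of lemma 1.

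REMARK 3. Let $\epsilon\to0$, and let $\Sigma$ be fixed and compact for locally uniform convergence of $f$ and $Df$. The limits in (C) are then affine. Condition (C) says that $Df(0)-Df(0)^\top$ is the same for all $f\in\Sigma$ *with* $f(0)=0$. In particular, consider the nearly nonstationary model $Y_{i+1}=(I+\Theta/n)Y_i+\xi_i$, with $\Theta$ in a fixed compact set. Erasing the order loses information exactly when $d\in\{2,3\}$ and the antisymmetric part of $\Theta$ is unknown.

The first step of the proof replaces the Euler likelihood by one built from line integrals, as in the Peierls substitution of lattice physics. Put
$$B(x,z)=\int_0^1b(x+u(z-x))\cdot(z-x)\,du,\qquad \zeta(t,x)=\log E\exp B(x,x+W(t)).$$
For a partition $0=s_0<\dots<s_k=1$ define
$$\Lambda_b=\exp\sum_{j<k}\big\{B(X(s_j),X(s_{j+1}))-\zeta(s_{j+1}-s_j,X(s_j))\big\}. \tag{6}$$
By successive conditioning, this is a probability density with respect to $P_0$.

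**Lemma 1.** *Let $b\in\mathcal L$, and let the partition have mesh at most $\tau\le1/(8M)$. Then*
$$E_b\log(L_b/\Lambda_b)\le C(\tau+A^2\tau^2). \tag{7}$$
*More precisely, a step of duration $t$ starting at $x$ contributes at most $C(t^2+t^3|b(x)|^2)$ in conditional expectation. Also, for $t\le\tau$,*
$$\big|\zeta(t,x)-t|b(x)|^2/2\big|\le C(t+t^2|b(x)|^2). \tag{8}$$

All lemmas are proved in section 4. On the sampling grid, the sum of the terms $\zeta$ in (6) is a function of $T_n$. The order of the data therefore enters only through the line integral of $b$ along the polygon $X_0,\dots,X_n$. The central result is that this dependence is harmless at high speed.

**Lemma 2.** *Let $d\ge2$. The insufficiency of $T_n$ for the family*
$$\{P_b:\ b\in\mathcal L,\ a\le|b(0)|\le n/a\}$$
*tends to zero as $a\to\infty$, uniformly in $n$.*

At bounded speed in low dimension, the path has large loops whose orientation cannot be read from $T_n$. This leads to the converse.

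**Lemma 3.** *Let $d\in\{2,3\}$ and $b,b'\in\mathcal L$. If, along a subsequence, $\log(L_b/L_{b'})$ is a limit in probability of functions of $T_n$, then $b-b'$ is a gradient.*

**Proof of theorem 1.** If $b=\nabla\Phi$, the line integral equals $\Phi(X_n)-\Phi(0)$, so $\Lambda_b$ on the sampling grid is a function of $T_n$. Now (4), (5) and (7) settle the case $d=1$. For $d\ge2$, assertion (i) follows from lemma 2, since $A/n\le M/(n\epsilon)$.

Suppose next that $d\ge4$, or that (C) holds. It suffices to find, in any subsequence, a further one along which $\eta\to0$. Let $\mathcal F_n$ be the set of rescaled drifts. By (i) and the Arzelà–Ascoli theorem, we may assume that some $b_n^0\in\mathcal F_n$ converge to a field $b^0$. Let $K_n^0$ be the conditional distribution given $T_n$ under $P_{b^0}$. We claim that for each fixed $a$
$$\sup\{\|P_b-K_n^0P_b\|:\ b\in\mathcal F_n,\ |b(0)|\le a\}\to0. \tag{9}$$

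By compactness and continuity, it is enough to show $\|P_b-K_n^0P_b\|\to0$ for each subsequential limit $b$ of elements of $\mathcal F_n$. By (4) and truncation, this follows if $L_b/L_{b^0}$ is a limit in probability of functions of $T_n$.

Under (C), the ratios $\Lambda_b/\Lambda_{b^0}$ are such functions. For $d\ge4$, Brownian paths are almost surely injective (Dvoretzky, Erdős and Kakutani (1950)). An injective path from $0$ is determined by its occupation measure $\mu$: the support is an arc, and each point is reached at the time given by the mass of the subarc joining it to $0$. By the Lusin–Souslin theorem, the path is almost surely a Borel function of $\mu$. Hence $L_b/L_{b^0}$ is a limit in probability of continuous functions of $\mu$. The empirical measure of the $X_i$ converges weakly to $\mu$, and (9) follows.

Choose $a_n\to\infty$ so slowly that $a_n\le n\epsilon/M$ and (9) holds with $a=a_n^3$. Let $K_n^1$ be a reconstruction provided by lemma 2 with $a=a_n$. Use $K_n^1$ if $\max_i|X_i|>a_n^2$, and $K_n^0$ otherwise. Comparison with the noiseless equation gives, uniformly,
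$$cA-O_P(1)\le\max_i|X_i|\le CA+O_P(1).$$
So the appropriate kernel is selected with probability tending to one when $A<a_n$ or $A>a_n^3$. For the remaining speeds both kernels work. Since $\|P-KP\|=E_P\|P(\cdot\,|T)-K(T,\cdot)\|$, the combined kernel has uniformly vanishing error.

Finally, let $d\in\{2,3\}$, and let (C) fail with limits $b,b'$. Put equal prior weights on $P_b$ and $P_{b'}$, and estimate the indicator of $b$ under squared loss. The posterior probability is $\pi=L_b/(L_b+L_{b'})$. Using only $T_n$ increases the Bayes risk by $E(\pi-E(\pi|T_n))^2$. Asymptotic equivalence would force this to tend to zero along a subsequence. As $0<\pi<1$, lemma 3 would then make $b-b'$ a gradient, a contradiction. $\Box$

## 3 Sampling with Coarse Time Stamps

For $d=2,3$, condition (C) fails for $\Sigma_M$, and we may ask how much timing information repairs the loss. For $1\le N\le n$ put $n_k=\lfloor kn/N\rfloor$. Let $T_{n,N}$ record, for each $k=1,\dots,N$, the unordered values $y(i/n)$ with $n_{k-1}\le i<n_k$, together with $y(n_k/n)$. Thus $T_{n,1}$ is equivalent to $T_n$, and $T_{n,n}$ to the ordered sample.

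**Theorem 2.** *In every dimension,*
$$\eta(T_{n,N},\Sigma_M)\le C\big(N^{-1/2}+(n\epsilon)^{-1}\big).$$
*If $d\in\{2,3\}$ and $n\ge n_0(d,M)$, then also $\eta(T_{n,N},\Sigma_M)\ge cN^{-1/2}$.*

So when $n\epsilon\to\infty$, any number of blocks tending to infinity suffices, however slowly it grows compared with $n$ and $1/\epsilon$.

**Proof.** For the upper bound we may assume that $N$ is large. We use the $C^{1,1}$ form of Whitney's extension theorem (Glaeser (1958)). Suppose that $\phi$ and $G$ are given on a closed set and satisfy there
$$|G(u)-G(v)|\le H|u-v|,\qquad|\phi(v)-\phi(u)-G(u)\cdot(v-u)|\le H|u-v|^2.$$
Then $\phi$ extends to a function on $\mathbb R^d$ whose gradient extends $G$ and is $C_dH$-Lipschitz.

Let $\gamma_x$ solve $\dot\gamma=b(\gamma)$, $\gamma(0)=x$, on $[0,2/N]$. Since $|\dot\gamma_x-b(x)|\le|b(x)|/4$, arcs of $\gamma_x$ are at most twice as long as their chords. The theorem therefore applies on this curve to $G=b$ and $\phi(\gamma_x(t))=\int_0^t|\dot\gamma_x|^2$, with $H=4M$. Call the extension $\Phi_x$.

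Let $x_k$ be the point of $N^{-1/2}\mathbb Z^d$ nearest to $X_{n_{k-1}}$. Let $P'$ be the law of the process which has drift $\nabla\Phi_{x_k}$ during block $k$. By Gronwall's lemma, under $P'$ the process is within mean square distance $C/N$ of $\gamma_{x_k}$, on which its drift agrees with $b$. Hence
$$E'|\nabla\Phi_{x_k}(X(t))-b(X(t))|^2\le C/N.$$
This gives $\|P'-P_b\|\le CN^{-1/2}$ and, again by Gronwall's lemma, $E'|X(t)|^2\le C(1+A^2)$.

Apply the one-step bound of lemma 1 to the fields $\nabla\Phi_{x_k}$. It shows that $P'$ is within $C(h^{1/2}+Ah)$ of a measure with a density of the form (6). The line integrals telescope in each block, so this density is a function of $T_{n,N}$. Now use (4).

For the lower bound, compare $f=0$ with $f(x)=b(x)=Jx$, where $J$ is antisymmetric with norm $M$. Write $T=T_{n,N}$ and $S=\int_0^1JX\cdot dX$. Let $X,X'$ have law $P_0$ and be conditionally independent given $T=T(X)=T(X')$. The increment processes of the blocks are independent. By Brownian scaling,
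$$S(X)-S(X')=\sum_{k=1}^N(n_k-n_{k-1})h\,\Delta_k,$$
where the $\Delta_k$ are independent and symmetric, with $E\Delta_k^4\le C$ and
$$E\Delta_k^2=2E_0\operatorname{Var}(S|T_m),\qquad m=n_k-n_{k-1}.$$

The last quantity is positive for each $m$, because the area of a Brownian bridge is nondegenerate. Its lower limit as $m\to\infty$ is positive by lemma 3, since $\log L_b=S-\frac12\int|JX|^2dt$ and the integral is a limit of functions of $T_m$. The Paley–Zygmund inequality now gives $|S(X)-S(X')|\ge cN^{-1/2}$ with probability at least $c$. Moreover, $\int|JX|^2dt$ differs from its Riemann sum by $O(h)$ in $L_2$. For large $n$ we conclude that
$$P\big(|\log L_b(X)-\log L_b(X')|\ge cN^{-1/2}\big)\ge c. \tag{10}$$

Put $\bar L=E_0(L_b|T)$. For any reconstruction $K$, the triangle inequality on each fibre yields
$$\|P_0-KP_0\|+\|P_b-KP_b\|\ge E_0\frac{|L_b-\bar L|}{1\vee\bar L}\ge\frac12E\frac{|L_b(X)-L_b(X')|}{1\vee\bar L}.$$
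For large $C$, outside an event of probability $c/2$ we have $\bar L\le C$ and $L_b(X),L_b(X')\ge1/C$. Together with (10), this proves the bound. $\Box$

## 4 Proofs of lemmas

**Proof of lemma 1.** Consider a step of duration $t$ from $x$, with increment $\Delta$. Put $v=b(x)$, $\Delta_0=tv+W(t)$ and $\rho(z)=B(x,x+z)-v\cdot z$. Then $\rho(0)=0$,
$$|\rho(z)-\rho(z')|\le\tfrac M2(|z|+|z'|)|z-z'|,\qquad\zeta(t,x)=t|v|^2/2+\log Ee^{\rho(\Delta_0)}.$$
Since $|\rho(\Delta_0)|\le Mt^2|v|^2+M|W(t)|^2$, we obtain (8).

The expected contribution of the step to $\log(L_b/\Lambda_b)$ is
$$\tfrac12E\int_0^t|b(X(u))-v|^2du+E\big(\rho(\Delta_0)-\rho(\Delta)\big)+\big\{\log Ee^Y-EY\big\},$$
where $Y=\rho(\Delta_0)-\rho(tv)$. Gronwall's lemma gives $E|X(u)-x|^2\le C(u+u^2|v|^2)$, so the first term is at most $C(t^2+t^3|v|^2)$. It also gives $E|\Delta-\Delta_0|^2\le Ct^2(t+t^2|v|^2)$, so the second term has the same bound.

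For the third term, note that $|Y|\le\alpha|\xi|+\beta|\xi|^2$, where $\xi$ is standard normal, $\alpha=Mt^{3/2}|v|$ and $\beta=Mt/2\le1/16$. The term is at most $C(\alpha^2+\beta^2)$. For $\alpha\le1$ this follows from $e^Y\le1+Y+Y^2e^{|Y|}$, and for $\alpha>1$ from $\alpha|\xi|\le2\alpha^2+|\xi|^2/8$. Summing over the steps and using $E_b|b(X(s))|^2\le C(1+A^2)$ gives (7). $\Box$

**Proof of lemma 2.** Here $o(1)$ refers to $a\to\infty$, uniformly in $n$ and $b$. Mollifying $b$ at scale $1/\log a$ changes $P_b$ by $o(1)$. We may therefore assume
$$a/2\le A\le2n/a,\qquad|D^2b|\le C\lambda,\qquad\text{where }\lambda=\log A.$$
By continuity we may also restrict attention to a countable family of such fields. We use two time scales and the corresponding distances:
$$\sigma=\lambda^8A^{-2},\qquad\tau=\lambda^{20}A^{-2},\qquad r=A\sigma,\qquad R=A\tau.$$

*Step 1. Good paths.* Let $\dot\gamma=b(\gamma)$, $\gamma(0)=0$, and $Z=X-\gamma$. Then $|\dot\gamma|\asymp A$, and $\dot\gamma$ is $CA$-Lipschitz. Consider the condition

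(G1) $|Z(t)-Z(s)|\le\lambda(|t-s|\vee A^{-2})^{1/2}$ for all $s,t$.

It implies $|b(X(s))|\asymp A$ and
$$X(t)-X(s)=(t-s)b(X(s))+O\big(A|t-s|^2+\lambda(|t-s|\vee A^{-2})^{1/2}\big). \tag{11}$$
For a small constant $c_0$ it also implies
$$|X(t)-X(s)|\le CA(|t-s|\vee\sigma),\qquad|X(t)-X(s)|\ge cA|t-s|\ \text{ if }\sigma\le|t-s|\le4c_0. \tag{12}$$
Consequently,
$$\text{the times spent in a ball of radius }u\ge r\text{ are covered by }C\text{ intervals of length }Cu/A. \tag{13}$$

Call $X_0,\dots,X_n$ the *vertices*. A vertex is *crowded* if another one lies within distance $r_0=\lambda^{3/2}h^{1/2}$. Put
$$\kappa(t)=\inf_{|s-t|\ge c_0}|X(t)-X(s)|,\qquad\mathcal C=\{t\in\tau\mathbb Z\cap(0,1]:\ \kappa(t)\le\lambda R\}.$$
A path is *good for $b$* if its vertices are distinct, (G1) holds, and moreover:

(G2) $\kappa(0)\ge a^{-1/2}$.

(G3) If $h\ge\sigma$, at most $\lambda^4/(Ah)$ vertices are crowded.

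(G4) $\mathcal C$ has at most $\lambda^2A$ points, and at most $A^{9/10}$ points in any interval of length $A^{-1/2}$.

We show that good paths have $P_b$-probability $1-o(1)$. The Kullback–Leibler divergence of $P_b$ from the law of $\gamma+W$ is at most $\frac12M^2E_b\int|Z|^2dt\le C$. It therefore suffices to treat $X=\gamma+W$. Then (G1) fails with probability at most $CA^4e^{-c\lambda^2}$, by a union bound on the grid of step $A^{-2}$.

For $\varrho\le1$ and $u\le1/A$, summing over $s\in u\mathbb Z\cap[0,1]$ with $|s-t|\ge c_0/2$ gives
$$\sum_sP(|X(s)-X(t)|\le\varrho)\le C\varrho^d\sum_se^{-|\gamma(s)-\gamma(t)|^2/4}\le\frac{C\varrho^2}{Au}. \tag{14}$$
Take $t=0$, $u=a^{-1/2}/A$ and $\varrho=Ca^{-1/2}$. In view of (12), this proves (G2) with probability $1-o(1)$.

If $h\ge\sigma$, then $r_0=o(Ah)$. So under (G1), vertices within distance $r_0$ are more than $4c_0$ apart in time. By (14) with $u=h$, the expected number of crowded vertices on (G1) is at most $C\lambda^3/(Ah)$. Markov's inequality gives (G3).

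For (G4), fix $0<t<t'\le t+A^{-1/2}$ and condition on the path on $I=\{s:|s-t|\ge c_0/2\}$. If $t$ or $t'$ belongs to $\mathcal C$, the corresponding point lies in the closed $\lambda R$-neighbourhood $H$ of $X(I)$. Suppose that (G1) holds for times in $I$. By (12) and (13), the part of $H$ in a ball of radius $u\ge\lambda R$ is covered by $Cu/(\lambda R)$ balls of radius $C\lambda R$. Summing over annuli and using $d\ge2$, we see that every normal law with covariance $u^2\,\mathrm{Id}$ gives $H$ mass at most $C\lambda R/u$.

The conditional variance of $X(t)$ is at least $ct$. Given also $X(t)$, that of $X(t')$ is at least $(t'-t)/2$. Since $R/\tau=A$, the expected size of $\mathcal C$ on (G1) is at most $C\lambda A$. Likewise, the expected number of pairs in $\mathcal C$ at distance at most $A^{-1/2}$ is at most $C\lambda^2A^{7/4}=o(A^{9/5})$. This proves (G4) with probability $1-o(1)$.

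*Step 2. Reduction to a comparison of two orderings.* If $h\ge\sigma$, let $\Lambda_b$ be (6) on the sampling grid.

If $h<\sigma$, put $m=\lceil\tau/h\rceil$. Let $\Lambda_b$ be the geometric mean of the $m$ densities (6) whose partitions consist of $0$, $1$ and the times $ih$ with $i$ in one residue class modulo $m$. With $X_i=0$ for $i<0$ and $X_i=X_n$ for $i>n$, we have
$$\log\Lambda_b=\frac1m\sum_{-m<i<n}\{B(X_i,X_{i+m})-\zeta(u_i,X_i)\}, \tag{15}$$
where $u_i$ is $h$ times the length of $[i,i+m]\cap[0,n]$. By Hölder's inequality, this $\Lambda_b$ has integral at most one.

In both cases, (5) and (7) give $E_0|L_b-\Lambda_b|=o(1)$. We shall prove that if $X$ is good for $b$, $X'$ is good for any $b'$ in the family, and $T_n(X)=T_n(X')$, then
$$\log\Lambda_b(X)-\log\Lambda_b(X')=o(1). \tag{16}$$

This implies the lemma. Indeed, choose compact sets $G_b$ of good paths with $P_b(G_b)=1-o(1)$. Let $G$ be the set of paths which agree on the grid with a member of some $G_b$. Let $\psi_b(t)$ be the least of the finitely many values of $\Lambda_b$ on $G\cap\{T_n=t\}$, and zero if this set is empty. Then $\psi_b(T_n)1_G\le\Lambda_b$ everywhere, and $\psi_b(T_n)\ge(1-o(1))\Lambda_b$ on $G_b$. Thus (4) applies with $\nu=1_GP_0$.

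Now fix $X,X'$ as in (16). By (12), both speeds are comparable to the diameter of the common vertex set. All scales belonging to $b'$ are therefore comparable to those belonging to $b$.

*Step 3. The case $h\ge\sigma$.* Let $s(x)$ and $s'(x)$ be the successors of a vertex $x\ne X_n$ in the two orderings. By (11),
$$s(x)=x+hb(x)+O(\lambda h^{1/2}),\qquad s'(x)=x+hb'(x)+O(\lambda h^{1/2}),$$
and $\lambda h^{1/2}=o(Ah)$.

Write $s'(0)=X_k$. As $|X_k|=O(Ah)=O(1/a)$, (G2) and (12) give $k=O(1)$. Hence $b'(0)=kb(0)+o(A)$. Symmetrically, $b(0)=lb'(0)+o(A)$ for a bounded integer $l\ge1$. So $k=1$, that is, $s'(0)=s(0)$.

Put $e_i=s'(X_i)-s(X_i)$. If $|i-j|\le h^{-1/2}+1$, then
$$|e_i-e_j|\le C(\lambda h^{1/2}+Ah^2|i-j|)<r_0.$$
By (G3), at most $\lambda^4/(Ah)\le h^{-1/2}$ vertices are crowded. Induction on $i$ now shows that $|e_i|<r_0$, and that $e_i=0$ unless $s(X_i)$ is crowded. Indeed, among the preceding $\lfloor h^{-1/2}\rfloor+1$ indices there is a $j$ for which $j=0$ or $s(X_j)$ is not crowded, and then $e_j=0$.

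Thus the permutation $\pi=s'\circ s^{-1}$ moves only crowded vertices, each by less than $r_0$. By (12), a ball of radius $o(Ah)$ contains $O(1)$ vertices, so the cycles of $\pi$ have bounded length. The circulation of $b$ around such a cycle is $O(r_0^2)$. By Stokes' formula,
$$B(x,s'(x))-B(x,s(x))=B(s(x),s'(x))+O(Ahr_0),$$
and both sides vanish if $s(x)=s'(x)$. Summing over $x$ gives $O(\lambda^4r_0)=o(1)$. The sums of the terms $\zeta$ coincide for $X$ and $X'$, so (16) follows.

*Step 4. The case $h<\sigma$: aligning the orderings.* By (8) and (12), for $n-m<i<n$ we have
$$\zeta(u_i,X_i)-\zeta(mh,X_i)=\tfrac12(u_i-mh)|b(X_n)|^2+O(\tau+R^2),$$
and the same holds for $X'$. So the terms $\zeta$ in (15) contribute $o(1)$ to (16). Only the line integrals remain to be compared.

Put $q=\lceil\sigma/h\rceil=o(m)$, and define $\theta$ by $X_i=X'_{\theta(i)}$. Let
$$\mathcal P=X(\mathcal C)\cup X'(\mathcal C')\cup\{0,X_n\},$$
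where $\mathcal C'$ is the set in (G4) for $X'$. This set has $O(\lambda^2A)$ points. Call a vertex *simple* if its distance from $\mathcal P$ exceeds $C_1R$, where $C_1$ is a large constant.

On both paths, any vertex within distance $R$ of a simple vertex $x$ is less than $2c_0$ from $x$ in time. Otherwise, rounding the time of $x$ down to the grid used in (G4) would produce a point of $\mathcal P$ within $CR$ of $x$. By (12), if $X_k$ is within $R/2$ of a simple vertex, then
$$k-l=O(q)\iff X_k-X_l=O(r)\iff\theta(k)-\theta(l)=O(q). \tag{17}$$
Here a constant in any one of the three bounds determines constants in the other two.

Divide the indices into consecutive *windows* of $m$ indices, the last possibly shorter. A window is *bad* if it contains a vertex which is not simple. The first and last windows are bad, and by (13) there are $O(\lambda^2A)$ bad windows. A *run* is a maximal union of consecutive windows which are not bad.

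Let $i<k$ lie in one run. By (17), the sequence $\theta(i),\dots,\theta(k)$ has steps $O(q)$. Each integer $l$ between $\theta(i)$ and $\theta(k)$ is therefore within $O(q)$ of one of its terms, and $\theta^{-1}(l)$ is within $O(q)$ of $[i,k]$. Counting gives $|\theta(k)-\theta(i)|\le k-i+O(q)$.

All these vertices $X'_l$ are within $O(r)$ of simple vertices. So (17) permits the same argument with the two orderings exchanged, and $|\theta(k)-\theta(i)|=k-i+O(q)$. Comparing with the two ends of the run, we find an integer $p$ and a sign such that
$$\theta(i)=p\pm i+O(q)\quad\text{throughout the run.} \tag{18}$$

The sign is always positive. To see this, apply (11) to both paths, at two vertices of the run which are $\lfloor m/2\rfloor$ indices apart. This gives $b'(X_i)=\pm b(X_i)+o(A)$ on the run, with the sign of (18).

Next, $|X_m|=O(R)<a^{-1/2}$, so (G2) and (12) for $X'$ give $\theta(m)=O(m)$. By (11), $\theta(m)hb'(0)=mhb(0)+o(R)$, whence $b(0)\cdot b'(0)\ge cA^2$. Across a stretch of bad windows, $X$ moves by $O(\lambda^2AR)=o(A)$, so $b\cdot b'$ changes by $o(A^2)$. The positive sign therefore passes from the origin to each run in turn.

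*Step 5. Cancellation within runs.* In a run, with its first and last windows omitted, put $Y_i=X'_{i+p}$ and $z_i=Y_i-X_i$. By (17) and (18), $Y_i=X_{\pi(i)}$ for an injective map $\pi$ with $\pi(i)=i+O(q)$. In particular $z_i=O(r)$.

Call a window $I$, and its indices, *matched* if $Y_i$ is defined on both $I$ and $I+m$. For $i\in I$ consider the closed quadrilateral
$$Q_i=[X_i,X_{i+m}]+[X_{i+m},Y_{i+m}]-[Y_i,Y_{i+m}]-[X_i,Y_i].$$
Let $x$ be the first vertex of $I$, and put
$$\Omega(u,v)=v\cdot Db(x)u-u\cdot Db(x)v,\qquad w=\lambda\tau^{1/2}.$$
Split $Q_i$ into two triangles, each of area $O(Rr)$. Stokes' formula and $|D^2b|\le C\lambda$ give
$$\int_{Q_i}b=\tfrac12\Omega(X_{i+m}-X_i,\ z_i+z_{i+m})+O(r^2+\lambda R^2r).$$
By (11), $X_{i+m}-X_i=mhb(x)+O(w)$. With $\ell(z)=\frac12\Omega(mhb(x),z)$, we obtain
$$\int_{Q_i}b=\ell(z_i)+\ell(z_{i+m})+O(rw).$$

The linear form $\ell$ has norm $O(R)$ and vanishes on $b(x)$. So (11) gives $\ell(X_k-x)=O(Rw)$ for $k$ within $3m$ of $I$. The sets $\pi(I)$ and $I$ both have $m$ elements and differ in only $O(q)$ of them. Therefore
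$$\sum_{i\in I}\ell(z_i)=\sum_{k\in\pi(I)}\ell(X_k-x)-\sum_{k\in I}\ell(X_k-x)=O(qRw)=O(mrw).$$
The same holds for $I+m$. There are $O(1/\tau)$ windows, and so
$$\frac1m\sum_{i\text{ matched}}\int_{Q_i}b=O(rw/\tau)=O(1/\lambda). \tag{19}$$

*Step 6. The remainder.* The chain
$$\Gamma=\sum_{-m<i<n}\big([X_i,X_{i+m}]-[X'_i,X'_{i+m}]\big)-\sum_{i\text{ matched}}Q_i$$
is closed, because the two paths have the same end points. No chord of $X'$ occurs in two quadrilaterals, since $\pi$ maps each run into itself. The sides $[X_i,Y_i]$ cancel between $Q_{i-m}$ and $Q_i$ when both are present.

If $X'_l=X_k$ and $k$ is more than $4m$ from all bad windows, then $l-p$ is matched by (18). Thus every segment remaining in $\Gamma$ has an end point $X_k$ with $k$ within $4m$ of a bad window. It follows that $\Gamma$ consists of $O(m\lambda^2A)$ segments of length $O(R)$. They lie in the union $U$ of the balls of radius $CR$ centred at the points of $\mathcal P$.

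A component of $U$ with $k$ centres has diameter $O(kR)$, which is at most $O(\lambda^{22})$. By (13), each path visits this component only during $O(1)$ time intervals of length $O(\lambda^{22}/A)$. Now (G4) gives $k=O(A^{9/10})$.

The part of $\Gamma$ in a component is closed, so we may subtract from $b$ its value at one point of that component. This yields
$$\frac1m\Big|\int_\Gamma b\Big|\le C\lambda^2A\cdot R\cdot A^{9/10}R=C\lambda^{42}A^{-1/10}=o(1).$$
Together with (19), this proves (16). $\Box$

**Proof of lemma 3.** We work under $P_0$. Put $g=b-b'$, and let $S_n$ be its line integral along the polygon $X_0,\dots,X_n$. By lemma 1 and the hypothesis, $S_n-\psi_n(T_n)\to0$ in probability along a subsequence, for suitable $\psi_n$.

We weight the paths by a discrete intersection local time; the second moment calculation is the classical one, cf. Rosen (1983). Let $p_h$ be the density of $W(h)$. For $0\le i\le n/4-1$ and $3n/4\le j<n$, put
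$$w_{ij}=h^{2+d/2}p_h(X_j-X_i)\,p_h(X_{j+1}-X_{i+1}),\qquad\alpha_n=\sum_{i,j}w_{ij}.$$
We have $w_{ij}\le h^2p_h(X_j-X_i)$. A Gaussian determinant computation gives
$$E\,p_h(X_j-X_i)p_h(X_{j'}-X_{i'})\le C\{h(1+|i-i'|+|j-j'|)\}^{-d/2}.$$
Since $d\le3$,
$$E\alpha_n^2\le Ch^{2-d/2}\sum_{k\le n}k^{1-d/2}\le C. \tag{20}$$

Given $X(1/3)=x$ and $X(2/3)=z$, consider the event that $|X_i|\le1$ and that $|X_{i+1}-X_i|$, $|X_j-X_i|$ and $|X_{j+1}-X_j|$ are all at most $h^{1/2}$. It has probability at least $c(x,z)h^{d/2}$, with $c(x,z)>0$. On this event $w_{ij}\ge ch^{2-d/2}$. Hence
$$\liminf_nE(\alpha_n\,|\,X(1/3)=x,\ X(2/3)=z)>0. \tag{21}$$

Let $R_{ij}$ reverse the order of $X_{i+1},\dots,X_j$. It preserves $T_n$. It also preserves the law of the vertices weighted by $w_{ij}$, because it merely exchanges the two factors $p_h$ in $w_{ij}$ with two factors of the random walk density. By (20) and the Cauchy–Schwarz inequality, $E\,\alpha_n(1\wedge|S_n-\psi_n(T_n)|)\to0$. Therefore
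$$\sum_{i,j}E\,w_{ij}\big(1\wedge|S_n(X)-S_n(R_{ij}X)|\big)\to0. \tag{22}$$

Let $V_n$ be the part of $S_n$ coming from edges whose time interval meets $(1/3,2/3)$. The difference in (22) equals $2V_n$ plus a function of the path outside that interval. Let $\tilde X$ be obtained from $X$ by resampling the Brownian bridge on $(1/3,2/3)$. This leaves the weights unchanged, so applying (22) to both paths gives
$$E\,\alpha_n\big(1\wedge|V_n(X)-V_n(\tilde X)|\big)\to0. \tag{23}$$

We have $V_n\to V$ in probability, where
$$V=\int_{1/3}^{2/3}g(X)\cdot dX+\frac12\int_{1/3}^{2/3}\operatorname{div}g(X)\,dt.$$
Indeed, subtract $g(x)\cdot(X_{k+1}-x)$ from the integral along an edge starting at $X_k=x$. The remainder has conditional variance $O(h^2)$. By Gaussian integration by parts, its conditional mean is $h\int_0^1uE\operatorname{div}g(x+uW(h))\,du$. The last integral converges boundedly and locally in $L_1$ to $\frac12\operatorname{div}g$. This suffices, since the $X(t)$, $t\ge1/4$, have uniformly bounded densities.

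By (20), we may replace $V_n$ by $V$ in (23). Given $X(1/3)$ and $X(2/3)$, the variable $\alpha_n$ is independent of the two bridges. So (21) and Fatou's lemma give $V(X)=V(\tilde X)$ almost surely. Thus $V$ is a function of $X(1/3)$ and $X(2/3)$.

For a suitable fixed $x$, with $u=1/3$ and $k=\frac12\operatorname{div}g(x+\cdot)$, we obtain
$$\int_0^ug(x+W)\cdot dW+\int_0^uk(W)\,ds=\phi(W(u))$$
for some $\phi$, and both sides are square integrable. Let $H_t$ be the heat semigroup. Equating the integrands in the martingale representations of the two sides gives, for almost every $s<u$,
$$g(x+\cdot)=\nabla\Big(H_{u-s}\phi-\int_0^{u-s}H_vk\,dv\Big).$$
Hence $g$ is a gradient. $\Box$
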